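# A Short Proof of the Complexity Classification of Uniform Cost Generalized Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0\le\alpha\le1$ and $\beta\ge0$. In the uniform cost generalized vertex cover problem we select vertices of a graph at a price of $\beta$ each, and an edge costs $1$, $\alpha$ or $0$ when it has zero, one or two selected endpoints. Hassin and Levin determined the pairs $(\alpha,\beta)$ for which minimizing the total cost is polynomial and those for which it is NP-hard. We give a short proof of their classification, in which one reduction replaces six hardness lemmas. If an integer $d\ge3$ satisfies $d\alpha<\beta<d(1-\alpha)$, the problem is NP-hard even on simple $d$-regular graphs. If there is no such integer, it is solved by a minimum cut computation or by dynamic programming on paths and cycles.

Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory

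General Terms: Algorithms, Theory

Additional Key Words and Phrases: Vertex cover, maximum cut, regular graphs, complexity classification

## 1. Introduction

Consider a graph $G=(V,E)$ and a set $S\subseteq V$, whose members are called *upgraded*. We refer to $S$ and $\bar S=V\setminus S$ as the two *sides*. An edge is *cut* if its endpoints are on different sides, and *uncut* otherwise. We write $E(S,\bar S)$ for the set of cut edges, and $E(S)$ and $E(\bar S)$ for the sets of edges inside the two sides.

For constants $0\le\alpha\le1$ and $\beta\ge0$, the MINIMUM UNIFORM COST GENERALIZED VERTEX COVER PROBLEM (UGVC) asks for a set $S$ minimizing

$$\mathrm{cost}(S)=\beta|S|+|E(\bar S)|+\alpha|E(S,\bar S)|.$$

Hassin and Levin [2006, Theorem 10] classified the complexity of UGVC for all $\alpha$ and $\beta$. They treat the polynomial cases in three lemmas. They divide the remaining parameters among six further lemmas, with reductions from vertex cover, independent set and not-all-equal satisfiability. The same article gives 2-approximation algorithms for nonuniform costs, which we do not discuss. Pandey and Punnen [2018] relate the nonuniform problem to binary quadratic programming, and quote the classification without reproving it. We know of no proof other than the original one.

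The NOT-ALL-EQUAL-3SAT PROBLEM has as input a formula whose clauses consist of three literals each. We call the formula *NAE-satisfiable* if some truth assignment gives every clause both a true and a false literal. Deciding this is NP-complete [Schaefer 1978; Garey and Johnson 1979]. Apart from this fact, we use only that a minimum $s$–$t$ cut can be found in strongly polynomial time [Edmonds and Karp 1972].

### 1.1. Our Results

Call an integer $d$ *critical* if

$$d\alpha<\beta<d(1-\alpha).$$

We prove that UGVC is NP-hard if some $d\ge3$ is critical, and polynomial otherwise. This is the classification of Hassin and Levin (see Theorem 5). The reduction gives somewhat more: hardness holds on simple $d$-regular graphs for *every* critical $d\ge3$. The original proof uses irregular graphs for some parameters and parallel edges for others.

The idea is as follows. On a $d$-regular graph, the cost is a constant plus a penalty for each uncut edge. The penalty depends on the side containing the edge, and both penalties are positive exactly when $d$ is critical. We construct a graph in which each unavoidable uncut edge can be placed on the cheaper side, so the ratio of the penalties is irrelevant. Only then do we make the graph regular, by adding edges that can all be cut.

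Several ingredients are borrowed.

- Hassin and Levin [2006] fix vertices according to their degrees in their Lemmas 2 and 3, and spread the vertex costs over the edges of a cubic graph in their Lemma 6.
- Alternating variable gadgets joined to odd clause cycles also appear in their Lemma 6, where similar ideas are credited to Yannakakis [1981].
- Subdividing an edge twice is a standard operation for maximum cut (see, e.g., Díaz and Kamiński [2007]). Completing copies of a graph to a regular graph is also a standard device.
- Our Lemma 1 is an instance of the construction of Picard and Ratliff [1975].

Our contribution is the combination of these devices that handles all the hard parameters at once.

The hardness result holds for every fixed real pair $(\alpha,\beta)$ that has a critical $d\ge3$. Running times count arithmetic operations and comparisons, so for rational $\alpha$ and $\beta$ the algorithms are polynomial in the usual sense. The algorithms also allow parallel edges.

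## 2. The Complexity of UGVC

We begin with the two algorithms.

**LEMMA 1.** *For $\alpha\ge\frac12$, UGVC is solvable in polynomial time.*

PROOF. Give each edge of $G$ capacity $\alpha-\frac12\ge0$. Add vertices $s$ and $t$, and join each $v\in V$ to $t$ with capacity $\beta$ and to $s$ with capacity $\frac12\deg(v)$. The cut separating $S\cup\{s\}$ from $\bar S\cup\{t\}$ has capacity

$$\beta|S|+\tfrac12\sum_{v\in\bar S}\deg(v)+\left(\alpha-\tfrac12\right)|E(S,\bar S)|.$$

Since $\sum_{v\in\bar S}\deg(v)=2|E(\bar S)|+|E(S,\bar S)|$, this equals $\mathrm{cost}(S)$. A minimum $s$–$t$ cut therefore gives an optimal solution. $\square$

**LEMMA 2.** *For $\alpha<\frac12$, UGVC is solvable in linear time on graphs in which no vertex has a critical degree $k\ge3$.*

PROOF. Let $v$ have degree $k\ge3$. Upgrading $v$ costs $\beta$ and saves either $\alpha$ or $1-\alpha$ on each incident edge. The total saving is thus between $k\alpha$ and $k(1-\alpha)$, wherever the other vertices lie. As $k$ is not critical, there are two possibilities. If $\beta\le k\alpha$, moving $v$ into $S$ never increases the cost. If $\beta\ge k(1-\alpha)$, moving $v$ out of $S$ never increases the cost. Hence we may fix the sides of all vertices of degree at least 3 in advance.

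The remaining vertices induce disjoint paths and cycles. Charge each edge with exactly one fixed endpoint to its other endpoint. Each remaining vertex $v$ then has a cost $w(v,1)$ if upgraded and $w(v,0)$ if not, and the components can be optimized separately.

For a path $v_1,\dots,v_r$, let $F_i(j)$ be the least cost of $v_1,\dots,v_i$ and the edges between them, given that $v_i$ has state $j\in\{0,1\}$. With $(\delta_0,\delta_1,\delta_2)=(1,\alpha,0)$, we have

$$F_1(j)=w(v_1,j),\qquad F_i(j)=w(v_i,j)+\min_{h\in\{0,1\}}\{F_{i-1}(h)+\delta_{h+j}\}.$$

This solves a path in linear time. For a cycle, fix one vertex on each side in turn and solve the path that remains. $\square$

We turn to hardness. Given $a,b>0$, define the *penalty* of a vertex set $S$ in a graph $H$ by

$$f_H(S)=a|E(S)|+b|E(\bar S)|,$$

where edges and complements are taken in $H$.

**LEMMA 3.** *From a NOT-ALL-EQUAL-3SAT formula with $p$ clauses, one can construct in polynomial time a simple graph $H$ of maximum degree 3 with the following properties.*

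(i) *If the formula is NAE-satisfiable, then for all $a,b>0$ some set $S$ has $f_H(S)=p\min\{a,b\}$.*

(ii) *If some set $S$ leaves at most $p$ edges of $H$ uncut, then the formula is NAE-satisfiable.*

PROOF. For each variable $x$, take a path with $6p$ vertices labeled alternately $x$ and $\bar x$. For each clause, take a cycle of length nine. Choose three *terminals* on it, one for each literal of the clause, that divide it into three *arcs* of three edges each. Join every terminal to a path vertex labeled by its literal, using no path vertex twice. This is possible because there are $3p$ terminals and each label occurs $3p$ times. The resulting graph $H$ is simple and has maximum degree 3.

(i) Take an assignment that NAE-satisfies the formula. Upgrade exactly those path vertices whose labels are true and those terminals whose literals are false. All edges outside the cycles are now cut.

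In each cycle, two terminals are on one side, say $X$, and the third is on the other side, $Y$. Two of the arcs therefore have their ends on different sides, and by alternating along them we cut all their edges. The four vertices of the third arc can be placed, in order, as

$$X,X,Y,X\qquad\text{or}\qquad X,Y,Y,X.$$

Each choice leaves exactly one edge uncut. That edge is inside $X$ for the first choice and inside $Y$ for the second. Taking the cheaper choice, we pay $\min\{a,b\}$ for each clause.

(ii) Each of the $p$ disjoint odd cycles contains an uncut edge. So each contains exactly one, and all edges outside the cycles are cut. Consequently $S$ alternates along every variable path, and declaring the labels of the upgraded path vertices true defines an assignment. Each terminal is on the side opposite to its path neighbor, so it is upgraded exactly when its literal is false.

If the three literals of a clause had the same value, its terminals would be on the same side. Each of its three arcs, having odd length, would then contain an uncut edge. This is impossible, since the cycle contains only one. $\square$

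**LEMMA 4.** *If $d\ge3$ is critical, then UGVC is NP-hard on simple $d$-regular graphs.*

PROOF. Put
$$a=\frac\beta d-\alpha,\qquad b=1-\alpha-\frac\beta d,\qquad \gamma=\min\{a,b\}.$$
Since $d$ is critical, $\gamma>0$. In a $d$-regular graph $G=(V,E)$, charge $\beta/d$ to each edge at each upgraded vertex. An edge with two, one or no upgraded endpoints then costs $2\beta/d$, $\beta/d+\alpha$ or $1$, respectively. Subtracting the middle value leaves $a$, $0$ or $b$. Hence

$$\mathrm{cost}(S)=\left(\frac\beta d+\alpha\right)|E|+f_G(S),$$

and an optimal solution of UGVC on $G$ minimizes $f_G$.

Given a formula with $p$ clauses, let $H$ be the graph of Lemma 3. Form $G$ from $d$ disjoint copies of $H$ by adding, for each vertex $v$ of $H$, $d-\deg_H(v)$ new vertices, each adjacent to all $d$ copies of $v$. Then $G$ is simple and $d$-regular, and it has at most $2d|V(H)|$ vertices. Let $S^*$ be an optimal solution on $G$. We claim that the following statements are equivalent:

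- (A) the formula is NAE-satisfiable;
- (B) $f_G(S^*)\le dp\gamma$;
- (C) $S^*$ leaves at most $dp$ edges uncut.

Assume (A), and use the set given by Lemma 3(i) in every copy of $H$. The neighbors of a new vertex are then all on one side, and we place the new vertex on the other. All added edges are cut, so the penalty is $dp\gamma$, and (B) follows.

Each uncut edge has penalty at least $\gamma>0$, so (B) implies (C).

If (C) holds, then one of the $d$ copies of $H$ has at most $p$ uncut edges, and Lemma 3(ii) gives (A).

Thus the optimal cost, or the number of edges left uncut by an optimal solution, decides NOT-ALL-EQUAL-3SAT. $\square$

Together, the lemmas give the classification.

**THEOREM 5.** *Let $0\le\alpha\le1$ and $\beta\ge0$. UGVC is solvable in polynomial time under each of the following conditions:*

1. *$\alpha\ge\frac12$;*
2. *$\alpha<\frac12$ and $\beta\le3\alpha$;*
3. *$\alpha<\frac12$ and $d(1-\alpha)\le\beta\le(d+1)\alpha$ for some integer $d\ge3$.*

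*If none of them holds, then a critical integer $d\ge3$ exists, and for every such $d$, UGVC is NP-hard even on simple $d$-regular graphs.*

PROOF. Lemma 1 covers (1). Under (2), every $k\ge3$ satisfies $\beta\le k\alpha$. Under (3), every $k\le d$ satisfies $k(1-\alpha)\le\beta$, and every $k>d$ satisfies $\beta\le k\alpha$. In both cases no $k\ge3$ is critical, so Lemma 2 applies to all graphs.

Suppose that none of the conditions holds, so that $\alpha<\frac12$ and $\beta>3\alpha$. Let $d$ be the least integer $d\ge3$ with $\beta<d(1-\alpha)$. If $d=3$, then $\beta>d\alpha$. If $d>3$, then $(d-1)(1-\alpha)\le\beta$ by minimality, and the failure of (3) for $d-1$ again gives $\beta>d\alpha$. So $d$ is critical, and Lemma 4 completes the proof. $\square$

## 3. Concluding Remarks

The proof also classifies UGVC on graphs whose degrees all belong to a prescribed set $D$. If $D$ contains a critical integer $d\ge3$, the problem is NP-hard by Lemma 4. Otherwise it is polynomial by Lemmas 1 and 2.

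The graph built in Lemma 4 depends only on the formula and on $d$. The same instances therefore serve for the entire region $d\alpha<\beta<d(1-\alpha)$. These instances need not be planar, and we leave the corresponding classification for planar graphs to future work.
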